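\documentclass[aps,preprint,tightenlines]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Limits to the stability of the replica symmetric solution for a
threshold-linear network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A large feedforward layer of threshold-linear neurons is considered, with
independent inputs, Gaussian noise and extensively many random connections
per cell. An unstable solution of the replica symmetric equations signals a
first-order transition of the information conveyed. For binary patterns of
sparseness $a\to0$, at any fixed ratio $r$ of output to input cells, the
largest noise-to-signal ratio at which some threshold gives such a
transition is shown to be asymptotic to
$[\ln\ln(1/a)/(128\ln(1/a))]^{1/2}$. If instead $r$ is free and the fraction
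$f$ of active outputs is prescribed (no smaller than a power of $a$), the
critical ratio diverges or vanishes according as $\ln(1/f)$ is much smaller
or much larger than $\sqrt{\ln(1/a)}$. For arbitrary bounded pattern
distributions the solution is unique and stable at every positive noise level
when $rf$ exceeds a constant $\kappa$, with $1.356<\kappa\le18/13$. When
$rf<\kappa$ there are counterexamples of every sparseness.
\end{abstract}

\maketitle

\section{Introduction}

The replica method reduces the information carried by a large random network
to a few saddle-point equations, and it is important to know when these have
a single stable solution. Schultz and Treves \cite{ST} posed this question
for a layer of threshold-linear neurons. Taking the saddle point to be
unique, they evaluated the de Almeida--Thouless condition \cite{AT}
numerically. They reported an instability at low noise which nearly
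disappears for sparse patterns, and they charted it against the threshold and
against the sparseness of both input and output. Here we determine how far
the stable region extends.

Barbier {\em et al.} \cite{BKMMZ} have since proved the replica symmetric
formula for a general class of such networks, with the rule that the best
saddle point is to be selected. An unstable solution therefore does not
indicate broken replica symmetry. It lies between competing solutions, and
marks a first-order transition \cite{Tanaka,ZK}. The formula does not by
itself say where such transitions occur. For linear units, Jeon {\em et al.}
\cite{JGMS} expressed uniqueness through the largest slope of an error curve,
which they evaluated numerically for several input alphabets. For an
eight-level alphabet they found that about $1.187$ outputs per input are
needed. A bound of Dytso {\em et al.} \cite{Dytso} on the same slope implies
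that $3$ linear outputs per input always suffice. For very sparse inputs, the
reconstruction error is known to approach a step function \cite{RXZ,LBM}.
That limit does not distinguish a true discontinuity from a steep but smooth
descent, and stability turns on this distinction.

We obtain three results. Theorem~\ref{th:r} gives the sharp asymptotic extent
of the unstable region for sparse binary patterns. Relative to the signal it
does shrink to nothing, but more slowly than $1/\sqrt{\ln(1/a)}$.
Theorem~\ref{th:f} gives the critical noise as a function of output activity.
It shows that the shrinkage is due to the sparseness of the {\em output}.
Theorem~\ref{th:k} identifies the number of active outputs per input which
guarantees stability for all bounded pattern distributions, and confines it
to the interval $(1.356,1.385)$.

The model is that of \cite{ST}. There are $N$ input cells and $M$ output
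cells, and $N\to\infty$ with $M/N\to r$, the anatomical divergence. The input
rates $\eta_i$ are independent copies of a bounded, non-constant variable
$\eta$, whose sparseness is $a=(\E\eta)^2/\E\eta^2$. The output rates are
\begin{equation}
\xi_j=\Big[\xi_0+\sum_iJ_{ij}\eta_i+\epsilon_j\Big]^+ ,
\end{equation}
with independent Gaussian noise $\epsilon_j$ of mean zero and variance
$\sigma^2>0$. The variables $\sqrt N J_{ij}$ are independent, with zero mean,
unit variance and bounded third absolute moment. This allows dilution,
provided that a fixed fraction of the connections is kept. Writing $\varphi$
and $\Phi$ for the standard normal density and distribution function, we set
\begin{equation}
\rho=\E\eta^2,\qquad \Sigma=\rho+\sigma^2,\qquad
\theta=-\xi_0/\sqrt\Sigma,\qquad f=\Phi(-\theta).
\end{equation}
Thus $\theta$ is the normalised threshold and $f$ is the mean fraction of
active outputs. Linear units are included as $\theta=-\infty$, $f=1$. The
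limit $N\to\infty$ is always taken first. Below, $Z$ and $Z'$ are independent
standard normal variables.

\section{The mutual information}

Let $I_\eta(\gamma)=I(\eta;\sqrt\gamma\,\eta+Z)$, and let $m(\gamma)$ be the
minimum mean square error in estimating $\eta$ from $\sqrt\gamma\,\eta+Z$.
The function $m$ is smooth and decreases strictly from $\Var\eta$ to $0$,
with \cite{GWSV}
\begin{equation}
I_\eta'(\gamma)=\tfrac12m(\gamma),\qquad
m'(\gamma)=-\E\big[\Var(\eta\,|\,\sqrt\gamma\,\eta+Z)^2\big].
\label{eq:m}
\end{equation}
The information per input cell,
$i=\lim N^{-1}I(\{\eta_i\};\{\xi_j\}\,|\,J)$, is
\begin{equation}
i=\min_{0\le D\le\rho}\Psi(D),\qquad
\Psi(D)=\sup_{\gamma\ge0}\Big[I_\eta(\gamma)-\frac{\gamma D}2\Big]
+r\,\mathcal I(D),
\label{eq:i}
\end{equation}
where $\mathcal I(D)=I(Z;\xi\,|\,Z')$ for a single output cell whose summed
input is $\sqrt D Z+\sqrt{\rho-D}\,Z'$. In the notation of \cite{ST},
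$D=\rho-z_1$ and $\gamma=\tilde z_1$.

Equation~(\ref{eq:i}) is Theorem~1 of \cite{BKMMZ}, in its form for the
mutual information. That theorem covers our inputs and weights, and any
random output function which is almost everywhere continuous and has a moment
of order greater than two bounded in $N$. The output must either take values
in $\mathbb N$ or be followed by additive Gaussian noise. Linear units are
thus covered directly. For finite $\theta$, apply the theorem to
$\lceil\xi_j/\Delta\rceil$. The information lost by this rounding is at most
the mean relative entropy of the outputs, given their bins and their summed
inputs, with respect to the uniform distribution on the bins. The Gaussian
log-density varies by at most $\Delta(|\epsilon_j|+\Delta)/\sigma^2$ over the
bin of an active cell. The loss is therefore at most
$\Delta(\sigma+\Delta)/\sigma^2$ per output cell, both in the network and in
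$\mathcal I(D)$. Letting $\Delta\to0$ gives Eq.~(\ref{eq:i}).

We next need two derivatives of $\mathcal I$. For $0<p\le\Sigma$, let
$\omega=\xi_0+\sqrt{\Sigma-p}\,Z'$ and $\xi=[\omega+\sqrt pZ]^+$. Let
$\ell(p,\omega,\xi)$ be the log-density of $\xi$ given $\omega$, with respect
to a unit mass at zero plus Lebesgue measure. Define
\begin{equation}
\chi=-p\,\ell_{\omega\omega},\qquad \alpha=\E\chi,\qquad\beta=\E\chi^2 ,
\end{equation}
where subscripts denote derivatives. For an active cell $\chi=1$. For a
silent cell $\chi=\lambda'(w)$, where $w=\omega/\sqrt p$ and
$\lambda(w)=\varphi(w)/\Phi(-w)$. Since
$\lambda'=\lambda(\lambda-w)=1-\Var(Z\,|\,Z>w)$ lies in $(0,1)$,
\begin{equation}
f\le\beta\le\alpha\le1 .
\label{eq:order}
\end{equation}

The density $e^\ell$ obeys the heat equation, so
$\ell_p=\frac12(\ell_{\omega\omega}+\ell_\omega^2)$. Integration by parts in
$\omega$ gives, for $\psi(p,\omega,\xi)$ with polynomially bounded
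derivatives,
\[
\frac{d}{dp}\E\psi
=\E\big[\psi_p-\tfrac12\psi_{\omega\omega}-\ell_\omega\psi_\omega\big].
\]
The choice $\psi=-\ell$ gives $\frac12\E\ell_\omega^2=\alpha/(2p)$, and the
choice $\psi=\ell_{\omega\omega}$ gives $\E\ell_{\omega\omega}^2$. Now
$\mathcal I(D)$ is the increase of $-\E\ell$ between $p=\sigma^2$ and
$p=\sigma^2+D$. Hence, at $p=\sigma^2+D$,
\begin{equation}
\mathcal I'(D)=\frac{\alpha}{2p},\qquad
\mathcal I''(D)=-\frac{\beta}{2p^2}.
\label{eq:Ider}
\end{equation}

The averages $\alpha$ and $\beta$ depend only on $\theta$ and
$\tau=p/\Sigma$. Given $w$, a cell is silent with probability $\Phi(-w)$, so
silent cells contribute $\E[\varphi(w)(\lambda-w)]$ to $\alpha$ and
$\E[\varphi(w)\lambda(\lambda-w)^2]$ to $\beta$. Absorbing the factor
$\varphi(w)$ into the Gaussian law of $w$, we find
\begin{equation}
\begin{split}
\alpha&=f+\sqrt\tau\,\varphi(\theta)\,\E\big[\lambda(W)-W\big],\\
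\beta&=f+\sqrt\tau\,\varphi(\theta)\,
\E\big[\lambda(W)(\lambda(W)-W)^2\big],
\end{split}
\qquad W=-\theta\sqrt\tau+\sqrt{1-\tau}\,Z .
\label{eq:ab}
\end{equation}

\section{Saddle points and their stability}

The replica symmetric saddle-point equations are
\begin{equation}
D=m(\gamma),\qquad \gamma=\frac{r\alpha}p,\qquad p=\sigma^2+D .
\label{eq:sp}
\end{equation}
A {\em solution} is thus a fixed point of $T(D)=m(2r\mathcal I'(D))$, and may
be labelled by either $D$ or $\gamma$. By Eq.~(\ref{eq:order}), every
solution satisfies
\begin{equation}
rf/\Sigma\le\gamma\le r/\sigma^2 .
\label{eq:range}
\end{equation}
For any $D$, with $\gamma=r\alpha/p$, Eqs.~(\ref{eq:order}) and
(\ref{eq:Ider}) give
\begin{equation}
\Lambda\equiv T'(D)=\frac{r\beta}{p^2}\,|m'(\gamma)|
=\frac{\gamma|m'(\gamma)|}{p}\,\frac\beta\alpha
=\gamma^2|m'(\gamma)|\,\frac{\beta}{r\alpha^2}
\le\frac{\gamma^2|m'(\gamma)|}{rf}.
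\label{eq:Lam}
\end{equation}
We call a solution {\em stable} if $\Lambda<1$ and {\em unstable} if
$\Lambda>1$.

This agrees with the de Almeida--Thouless condition, as is familiar in
Bayesian inference \cite{Tanaka,ZK}. That condition compares with unity the
product $\lambda_A\lambda_B$ of two transverse eigenvalues \cite{ST}. In the
limit of one replica, with brackets for posterior averages,
\[
\lambda_B=\E\big[\langle\eta^2\rangle^2
-2\langle\eta^2\rangle\langle\eta\rangle^2+\langle\eta\rangle^4\big]=|m'| ,
\]
and in the same way $\lambda_A=r\E\ell_{\omega\omega}^2=r\beta/p^2$. These
differ from the expressions in the Appendix of \cite{ST}. In particular
$\lambda_A$ equals $r/p^2$ for linear units, where it was reported to vanish,
so the boundaries found below are not those plotted there. None of our proofs
uses replicas.

We say that there is a {\em first-order transition} at given parameter values
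if $\Psi$ has two distinct minimisers. Since $\mathcal I$ is strictly
increasing, Eq.~(\ref{eq:i}) shows that the information then has a corner as
a function of $r$.

\begin{lemma}\label{lem:switch}
(a) Every minimiser of $\Psi$ is a solution, and is not unstable. If all
solutions are stable, there is exactly one.

(b) Fix the pattern distribution and $\gamma_0>0$, and let one of $r$,
$\theta$, $\sigma$ range over an interval. Suppose that $\gamma_0$ is
unstable whenever it is a solution. Suppose also that $\Psi$ has a minimiser
above $m(\gamma_0)$ for one value of the parameter, and a minimiser below
$m(\gamma_0)$ for another. Then there is a first-order transition at some
value of the parameter.
\end{lemma}

\begin{proof}
We have $2\Psi'(D)=2r\mathcal I'(D)-m^{-1}(D)$, with $m^{-1}(D)=0$ for
$D\ge\Var\eta$. This has the sign of $D-T(D)$, which is negative near $0$ and
positive at $\rho$. Minimisers are therefore solutions, and an unstable
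solution is a strict local maximum. If $D-T(D)$ has positive slope at each of
its zeros, it has only one zero. This proves (a).

For (b), consider the set of parameter values with a minimiser
$\ge m(\gamma_0)$, and the set with a minimiser $\le m(\gamma_0)$. Both are
closed, by Eq.~(\ref{eq:range}) and the continuity of $\Psi$. They are
non-empty and cover the interval, so they meet. By (a), $m(\gamma_0)$ itself
is never a minimiser, so at a common point there are two.
\end{proof}

\section{Stability for sparse binary patterns}

In this section $\eta=1$ with probability $a$, and $\eta=0$ otherwise. The
signal has variance $\rho=a$, and we write
\begin{equation}
\nu=\frac{\sigma^2}{a},\qquad L=\ln\frac{1-a}{a}.
\end{equation}
First the anatomical divergence is held fixed and the threshold is varied, as
in \cite{ST}.

\begin{theorem}\label{th:r}
Fix $r>0$ and $0<\delta<1$, and let
\begin{equation}
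\nu_0=\sqrt{\frac{\ln L}{128\,L}} .
\end{equation}
For all sufficiently small $a$ the following hold.

(a) If $\nu\ge(1+\delta)\nu_0$, then for every threshold the solution is
unique and stable.

(b) If $0<\nu\le(1-\delta)\nu_0$, then some threshold gives an unstable
solution, and some threshold gives a first-order transition.
\end{theorem}

To separate the roles of input and output sparseness, we next prescribe
$\theta$ and allow any $r$. Define
\begin{equation}
k(\nu,y)=\frac{(1+\nu)\,\varphi(y)}{[\nu+\Phi(-y)]^2},\qquad
K(\nu)=\max_yk(\nu,y),\qquad
c(\theta)=\frac{f+(1-f)\lambda'(-\theta)^2}{f+(1-f)\lambda'(-\theta)} ,
\end{equation}
with $c(-\infty)=1$. Thus $c(\theta)$ is the value of $\beta/\alpha$ at
$\tau=1$. It is shown below that $K$ decreases continuously from $\infty$ to
$0$.

\begin{theorem}\label{th:f}
Fix $0<\delta<1$, and let $\nu_*=\nu_*(a,\theta)$ solve
\begin{equation}
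c(\theta)\sqrt{L/2}\;K(\nu_*)=1 .
\label{eq:star}
\end{equation}
For all sufficiently small $a$, uniformly in $-\infty\le\theta\le L$, the
following hold.

(a) If $\nu\ge(1+\delta)\nu_*$, then for every $r$ the solution is unique and
stable.

(b) If $0<\nu\le(1-\delta)\nu_*$, then some $r$ gives an unstable solution,
and some $r$ gives a first-order transition.
\end{theorem}

The proofs require the behaviour of $K$, of the output factor $\beta/\alpha$,
and of the input factor $\gamma|m'|$. The condition $\partial_yk=0$ reads
\[
\nu=2\varphi(y)/y-\Phi(-y),\qquad y>0 .
\]
The right side decreases strictly from $\infty$ to $0$, so there is a unique
maximiser $y_\nu$. As $\nu\to\infty$, $y_\nu\to0$. As $\nu\to0$,
$\Phi(-y_\nu)\sim\varphi(y_\nu)/y_\nu\sim\nu$ and
$y_\nu\sim\sqrt{2\ln(1/\nu)}$. Hence
\begin{equation}
K(\nu)\sim\frac1{\sqrt{2\pi}\,\nu}\quad(\nu\to\infty),\qquad
K(\nu)\sim\frac{\sqrt{2\ln(1/\nu)}}{4\nu}\quad(\nu\to0).
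\label{eq:K}
\end{equation}
Both $k$ and $K$ are continuous and strictly decreasing in $\nu$. Together
with the limits just found, this gives
\begin{equation}
\inf_\nu\nu K(\nu)>0,\qquad
\inf_\nu\frac{\Phi(-y_\nu)}{\min(\nu,1)}>0,\qquad
\sup_\nu\frac{K(b\nu)}{K(\nu)}<1\quad\text{for each }b>1 .
\label{eq:Kunif}
\end{equation}

\begin{lemma}\label{lem:out}
If $\theta\sqrt\tau\to\infty$, then $\alpha\sim f\theta^2\tau$ and
$\beta\sim f$. In particular $c(\theta)\sim\theta^{-2}$ as $\theta\to\infty$.
There is also a constant $C$ such that $\alpha\le C(1+\theta^2)f$ for all
$\theta\ge0$ and $0<\tau\le1$.
\end{lemma}

\begin{proof}
The functions $\lambda(w)$ and $\lambda(w)(\lambda(w)-w)^2$ have Gaussian
decay as $w\to-\infty$ and at most linear growth as $w\to\infty$. They are
therefore bounded by a multiple of $e^w$, and their averages at $W$ are
$O(e^{-\theta\sqrt\tau})$. Also $\E[-W]=\theta\sqrt\tau$, and
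$\theta f\le\varphi(\theta)\le(1+\theta)f$ for $\theta\ge0$. Substitute these
in Eq.~(\ref{eq:ab}).
\end{proof}

For the input factor, put
\begin{equation}
\mu=\frac{m(\gamma)}a,\qquad g=\frac{\gamma|m'(\gamma)|}a,\qquad
y=\frac{\gamma/2-L}{\sqrt\gamma}.
\end{equation}
The variable $y$ increases with $\gamma$ through all real values, and
$\sqrt\gamma=y+\sqrt{y^2+2L}$.

\begin{lemma}\label{lem:in}
Let $a\to0$. Uniformly for $|y|\le L^{1/4}$,
\[
\gamma\sim2L,\qquad\mu\sim\Phi(-y),\qquad g\sim\sqrt{L/2}\;\varphi(y).
\]
Uniformly for $|y|>L^{1/4}$, $(1+\gamma)g=o(L^{-2})$.
\end{lemma}

\begin{proof}
Let $q$ be the posterior probability that $\eta=1$. By Eq.~(\ref{eq:m}) and
Bayes' rule,
\[
\mu=\E[1-q\,|\,\eta=1],\qquad g=\gamma\,\E[q(1-q)^2\,|\,\eta=1].
\]
Given $\eta=1$, we have $q=1/(1+e^{-x})$ with $x=\sqrt\gamma(y+Z)$. As
functions of $x$, both $q(1-q)$ and $2q(1-q)^2$ are probability densities
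bounded by $2e^{-|x|}$. If $U$ and $U'$ have these densities, then
\[
\mu=\E\,\Phi(U/\sqrt\gamma-y),\qquad
g=\tfrac12\sqrt\gamma\;\E\,\varphi(U'/\sqrt\gamma-y).
\]

Suppose that $|y|\le L^{1/4}$, so that $\gamma\sim2L$. For each $u$, the
ratios $\Phi(u/\sqrt\gamma-y)/\Phi(-y)$ and
$\varphi(u/\sqrt\gamma-y)/\varphi(y)$ tend to $1$ uniformly in $y$. By
log-concavity both are at most $\exp[(1+|y|)|u|/\sqrt\gamma]\le e^{|u|/2}$.
Dominated convergence gives the first claim.

In general, splitting the average at $|U'|=|y|\sqrt\gamma/2$ gives
\[
g\le\sqrt\gamma\,\big(e^{-y^2/8}+e^{-|\gamma-2L|/4}\big).
\]
For $|y|>L^{1/4}$ and large $L$ we have $|\gamma-2L|\ge\sqrt L$ and
$\sqrt\gamma\le2|y|+\sqrt{2L}$. The second claim follows.
\end{proof}

At a solution $p=a(\nu+\mu)$, with $\mu<1$. Hence
\begin{equation}
\Lambda=\frac{g}{\nu+\mu}\,\frac\beta\alpha,\qquad
\tau=\frac{\nu+\mu}{1+\nu}\ge\max\Big(\mu,\frac\nu{1+\nu}\Big).
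\label{eq:exact}
\end{equation}
In particular $\Lambda\le g/\nu$, so that by Lemma~\ref{lem:in}
\begin{equation}
\Lambda\to0\qquad\text{if }|y|>L^{1/4}\text{ and }\nu\ge L^{-2}.
\label{eq:tail}
\end{equation}
For the remaining values of $y$, consider the two regimes
\begin{center}
(A)\ \ $\theta\sqrt\tau\to\infty$;\qquad\qquad
(B)\ \ $\theta$ is bounded above and $\tau\to1$.
\end{center}
In both, $\beta/\alpha\sim c(\theta)/\tau$. For (A) this is
Lemma~\ref{lem:out}. For (B) it follows from the continuity of
Eq.~(\ref{eq:ab}), or from Eq.~(\ref{eq:order}) if $\theta\to-\infty$. Thus
\begin{equation}
\Lambda\sim c(\theta)\sqrt{L/2}\;k(\nu,y)
\qquad\text{if }|y|\le L^{1/4}\text{ and (A) or (B) holds.}
\label{eq:master}
\end{equation}
In the following proofs it suffices to argue along sequences with $a\to0$,
passing to subsequences where necessary.

\begin{proof}[Proof of Theorem~\ref{th:r}]
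By Eq.~(\ref{eq:K}), $K(b\nu_0)\sim\sqrt{8L}/b$ for each fixed $b>0$.

(a) Suppose that there is a sequence of solutions with $\Lambda\ge1$ and
$\nu\ge(1+\delta)\nu_0$. By Eq.~(\ref{eq:tail}), $|y|\le L^{1/4}$, so
$\gamma^2|m'|=a\gamma g=O(aL^{3/2})$. Equation~(\ref{eq:Lam}) then forces
$f=O(aL^{3/2})$, whence $\theta\ge(1-o(1))\sqrt{2L}$. Since $\tau\ge\nu_0/2$,
regime (A) applies, and
\[
\Lambda\le(1+o(1))\,\frac{\sqrt{L/2}}{2L}\,K\big((1+\delta)\nu_0\big)
\longrightarrow\frac1{1+\delta}.
\]
This is a contradiction. All solutions are therefore stable, and
Lemma~\ref{lem:switch}(a) gives uniqueness.

(b) Let $\nu_1=(1-\delta)\nu_0$, and choose $\gamma_0$ so that $y=y_{\nu_1}$.
Then $y\sim\sqrt{\ln L}$, $\gamma_0\sim2L$ and $\mu\sim\nu_1$. The value
$\gamma_0$ is a solution exactly when
\begin{equation}
\alpha=\gamma_0\,a(\nu+\mu)/r=a^{1+o(1)} .
\label{eq:hit}
\end{equation}
Let $\theta$ range over $[0,\infty)$. At $\theta=0$ we have
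$\alpha\ge\frac12$, and by Lemma~\ref{lem:out} $\alpha\to0$ as
$\theta\to\infty$, uniformly in $\tau$. So Eq.~(\ref{eq:hit}) holds for at
least one $\theta$. For every such $\theta$, the bounds
$f\le\alpha\le C(1+\theta^2)f$ give $\theta^2\sim2L$. As $\tau\ge\mu$, regime
(A) applies. Since $k(\nu,y_{\nu_1})\ge K(\nu_1)$,
\[
\Lambda\ge(1-o(1))\,\frac{K(\nu_1)}{\sqrt{8L}}
\longrightarrow\frac1{1-\delta}.
\]
Hence, for small $a$, $\gamma_0$ is unstable whenever it is a solution.

Now fix such an $a$, and fix $\nu$. At $\theta=0$ every solution has
$\gamma\ge r/(4a)>\gamma_0$, by Eq.~(\ref{eq:range}). For large $\theta$
every solution has $\gamma\le r\alpha/\sigma^2<\gamma_0$.
Lemma~\ref{lem:switch}(b) supplies the transition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:f}]
By Eqs.~(\ref{eq:star}) and (\ref{eq:Kunif}), $\nu_*$ is at least a constant
times $c(\theta)\sqrt L$. This has three consequences. First,
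$L^2\nu_*\to\infty$, since $\theta\le L$. Second, $\nu_*\to\infty$ if
$\theta$ is bounded above. Third, $\theta^2\min(\nu_*,1)\to\infty$ if
$\theta\to\infty$.

(a) Solutions with $|y|>L^{1/4}$ are stable, by Eq.~(\ref{eq:tail}). For the
others use $\tau\ge\nu/(1+\nu)$. This puts us in regime (A) if
$\theta\to\infty$, and in regime (B) if $\theta$ is bounded above. Hence
\[
\Lambda\le(1+o(1))\,K\big((1+\delta)\nu_*\big)/K(\nu_*),
\]
which is eventually below $1$ by Eq.~(\ref{eq:Kunif}). Uniqueness follows
from Lemma~\ref{lem:switch}(a).

(b) Let $\nu_1=(1-\delta)\nu_*$, and choose $\gamma_0$ so that
$y=y_{\nu_1}=O(\sqrt{\ln L})$. By Eq.~(\ref{eq:sp}), $\gamma_0$ is a solution
for exactly one $r$. If $\theta\to\infty$, regime (A) applies, because
$\tau\ge\mu\sim\Phi(-y_{\nu_1})$ is at least a constant times
$\min(\nu_*,1)$. If $\theta$ is bounded above and $\nu\to\infty$, regime (B)
applies. In both cases
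\[
\Lambda\ge(1-o(1))\,K(\nu_1)/K(\nu_*),
\]
which eventually exceeds $1$ by Eq.~(\ref{eq:Kunif}). If $\theta$ and $\nu$
are both bounded above, then $y\to0$ and $g\to\infty$, so
Eqs.~(\ref{eq:order}) and (\ref{eq:exact}) give
$\Lambda\ge fg/(1+\nu)\to\infty$. Thus $\gamma_0$ is unstable in every case.
By Eq.~(\ref{eq:range}), all solutions have $\gamma<\gamma_0$ for small $r$
and $\gamma>\gamma_0$ for large $r$. Lemma~\ref{lem:switch}(b) now applies.
\end{proof}

Some limiting cases of Eq.~(\ref{eq:star}) show what it means. At fixed
output activity,
\begin{equation}
\nu_*\sim c(\theta)\sqrt{\frac{\ln(1/a)}{4\pi}} .
\end{equation}
Making only the input sparser therefore {\em enlarges} the range of
noise-to-signal ratios at which some $r$ is unstable. If $f\to0$, then
$\theta^2\sim2\ln(1/f)$ and
\begin{equation}
K(\nu_*)\sim\frac{\sqrt8\,\ln(1/f)}{\sqrt{\ln(1/a)}} .
\end{equation}
The critical ratio diverges, tends to a positive limit, or vanishes,
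according as the right side vanishes, tends to a positive limit, or diverges.
When $f$ is proportional to $a$ we recover $\nu_*\sim\nu_0$. In that case
Lemma~\ref{lem:out} shows that the unstable solution constructed above has
$rf\sim a$, that is, one active output cell for each active input cell.

\section{Stability for arbitrary pattern distributions}

We now ask when stability holds whatever the noise and the pattern
distribution. The answer involves the constant
\begin{equation}
\kappa=\sup_X\,\E\big[\Var(X\,|\,X+Z)^2\big],
\end{equation}
where $X$ ranges over bounded real variables independent of $Z$. The bound of
\cite{Dytso} quoted in the Introduction is $\kappa\le3$.

\begin{theorem}\label{th:k}
The constant satisfies $1.356<\kappa\le18/13$. Fix $r$ and $\theta$.

(a) If $rf>\kappa$, then for every bounded pattern distribution and every
$\sigma>0$ the solution is unique and stable. Moreover
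$0<T'\le\kappa/(rf)$ on the whole of $[0,\rho]$.

(b) If $rf<\kappa$, then for every $0<a<1$ there is a distribution of
sparseness $a$, on finitely many non-negative rates, which has a first-order
transition at some $\sigma>0$.
\end{theorem}

\begin{proof}
The bounds on $\kappa$ are proved in the Appendix. Taking
$X=\sqrt\gamma\,\eta$ and using Eq.~(\ref{eq:m}) gives
$\gamma^2|m'(\gamma)|\le\kappa$. Part (a) then follows from
Eq.~(\ref{eq:Lam}).

For (b), choose $X$ with $\E[\Var(X|X+Z)^2]>rf$. After translation and
rounding to a fine grid we may assume, by dominated convergence, that $X$
takes finitely many non-negative values. Let
\[
\eta=nB+X,
\]
where $B\in\{0,1\}$ is independent of $X$ and has mean $b$. The sparseness of
$\eta$ is continuous in $b$, and tends to $b$ as $n\to\infty$, uniformly on
$[a/2,(1+a)/2]$. For large $n$ we can therefore choose $b$ in this interval
so that the sparseness is exactly $a$.

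For fixed $B$, $X$ and $Z$, the posterior weight of the wrong value of $B$,
given $\eta+Z$, is $e^{-n^2/2+O(n)}$. Thus
$\Var(\eta|\eta+Z)\to\Var(X|X+Z)$, and Fatou's lemma gives
$\liminf_n|m'(1)|>rf$.

Suppose that $\gamma=1$ is a solution at some $\sigma$. Then
$p=r\alpha\le r$, so $\tau\le r/\rho$, which tends to zero as $n\to\infty$.
By Eq.~(\ref{eq:ab}), $\alpha\to f$ uniformly over such $\sigma$. Hence
\[
\Lambda\ge|m'(1)|\,\frac{f}{r\alpha^2}>1
\]
once $n$ is large. Fix such an $n$, and vary $\sigma$ at fixed $\theta$. For
$\sigma^2>r$, every minimiser exceeds $m(1)$, by Eq.~(\ref{eq:range}). On the
other hand $\Psi(0)$ is at most the entropy of $\eta$, while
Eqs.~(\ref{eq:order}) and (\ref{eq:Ider}) give
$\Psi(D)\ge\frac12rf\ln(1+D/\sigma^2)$. So for small $\sigma$ every minimiser
is below $m(1)$. Lemma~\ref{lem:switch}(b) completes the proof.
\end{proof}

For the divergence $r=2$ used in \cite{ST}, part (a) applies whenever
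$f>9/13$. This includes their threshold $\xi_0=0.8$ for all $\Sigma\le2.4$.
The iteration $D\mapsto T(D)$ is also the state evolution of approximate
message passing \cite{BKMMZ}. With more than $18/13$ active outputs per
input, it converges geometrically to the minimiser of $\Psi$, at a rate which
can be bounded independently of the noise and of the pattern distribution.

\section{Conclusions}

The conclusion of \cite{ST} that sparse codes are stable down to low noise
survives in a precise form, and has a precise limit. For binary patterns at
fixed anatomical divergence, the largest noise variance at which some
threshold is unstable is asymptotic to
$a\,[\ln\ln(1/a)/(128\ln(1/a))]^{1/2}$. Below it the replica symmetric
formula remains correct, but the saddle point need not be unique. The
critical noise is small compared with the signal because the dangerous
thresholds also make the output sparse. When the divergence is free, an
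output with $\ln(1/f)\ll\sqrt{\ln(1/a)}$ permits transitions at noise levels
far above the signal. For graded patterns, the value of the sparseness has no
effect on the number of active outputs needed to guarantee stability.

The sparse results are asymptotic in $\ln(1/a)$, and we make no claim about
their numerical accuracy at values such as $a=0.05$. Connectivity which stays
finite as $N\to\infty$ has not been treated. Nor have we found $\kappa$
exactly: the two bounds differ by about two per cent, and it remains open
whether equally spaced rates, which give the lower one, are extremal.

\section*{Appendix}

This appendix proves the two bounds on $\kappa$.

{\em Upper bound.} We add to the integrand a total derivative, chosen so that
the sum is bounded pointwise. The same device is used to bound time averages
in dynamical systems \cite{TGD}.

Let $X$ be bounded and non-constant, and let $Y=X+Z$ have density $P(y)$. Put
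\[
u=-P'/P=y-\E[X|Y=y],\qquad v=\Var(X|Y=y)>0,\qquad s=v'/v .
\]
If $m_3$ and $m_4$ are the central posterior moments of $X$, then $v'=m_3$
and $v''=m_4-3v^2$. Pearson's inequality $m_4\ge v^2+m_3^2/v$, a case of the
Cauchy--Schwarz inequality, gives the last of the relations
\begin{equation}
u'=1-v,\qquad v'=vs,\qquad s'\ge-2v .
\label{eq:ode}
\end{equation}
Define $F=G(v)s-H(v)u-5u^3$, where
\begin{align*}
G&=2v^{3/2}, & H&=18+14v+4v^{3/2} && (v\le4),\\
G&=6v-8, & H&=26v+2 && (v\ge4).
\end{align*}
Both functions are continuously differentiable, and $G$ and $G_v$ are
positive. Since $v$ and $s$ are bounded and $u$ grows linearly, $PF$ vanishes
at infinity. As $(PF)'=P(F'-uF)$, we have $\E[F'-uF]=0$.

By Eq.~(\ref{eq:ode}),
\[
F'-uF\ge vG_vs^2-(G+vH_v)us-2vG-(1-v)H+[H-15(1-v)]u^2+5u^4 .
\]
Minimising the right side first over $s$ and then over $u^2\ge0$ gives
\begin{equation}
13v^2-(F'-uF)\le R+\tfrac1{20}\big([Q]^+\big)^2,
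\label{eq:cert}
\end{equation}
where
\[
R=13v^2+2vG+(1-v)H,\qquad Q=\frac{(G+vH_v)^2}{4vG_v}-H+15(1-v).
\]

For $v=z^2$ with $0<z\le2$, substitution gives
\[
R=18-z^2(2-z)^2,\qquad Q=\tfrac13(4z^3-31z^2+49z-9),
\]
and therefore
\[
40z(2-z)-9Q=(z-1)^2(29-12z)+(3z-2).
\]
For $\frac23\le z\le2$ both terms on the right are non-negative. For
$z<\frac23$ the first exceeds $\frac73$ and the second exceeds $-2$. Hence
$Q\le\frac{40}9z(2-z)\le\sqrt{20}\,z(2-z)$.

For $v\ge4$,
\[
R=18-(v-4)^2,\qquad Q=\tfrac13(5v-25+8/v)\le\tfrac53(v-4).
\]
In both ranges the right side of Eq.~(\ref{eq:cert}) is at most $18$. Taking
expectations gives $13\,\E v^2\le18$.

{\em Lower bound.} We use equally spaced levels, as in the numerical examples
of \cite{JGMS}, and let their number diverge. Let $X_n$ be uniform on
$\{2\pi,4\pi,\dots,2n\pi\}$, let $Y=X_n+\sqrt tZ$, and let $E_n(t)$ be the
minimum mean square error. By Eq.~(\ref{eq:m}) with $\gamma=1/t$, we have
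$0\le E_n'(t)\le\kappa$. Also $E_n(t)=t-\E V_n^2$, where
$V_n=\E[\sqrt tZ\,|\,Y]$. Put
\[
\vartheta(y)=1+2\sum_{l\ge1}e^{-l^2t/2}\cos ly ,
\]
so that $\vartheta/(2\pi)$ is the density of $\sqrt tZ$ modulo $2\pi$. With
probability tending to one, $X_n$ is far from both ends of its range. Hence
$V_n\to-t(\vartheta'/\vartheta)(\sqrt tZ)$ in probability. Since
$\E V_n^4\le3t^2$, the second moments converge as well:
\[
E_n(t)\to E(t)=t-t^2\mathcal J(t),\qquad
\mathcal J(t)=\frac1{2\pi}\int_0^{2\pi}\vartheta'\,(\ln\vartheta)'\,dy .
\]
The limit $E$ is again Lipschitz with constant $\kappa$, so
$\kappa\ge E'(t)$ for every $t$.

Jacobi's triple product gives
\[
\ln\vartheta(y)=\text{const}
+2\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\,\frac{e^{-lt/2}}{1-e^{-lt}}\cos ly .
\]
By Parseval's identity,
\[
\mathcal J(t)=2\sum_{l\ge1}(-1)^{l-1}\,\frac{l\,e^{-l(l+1)t/2}}{1-e^{-lt}}
=2\sum_{j\ge1}d_je^{-jt}.
\]
Here $d_1=d_2=d_4=1$ and $d_3=-1$. In general $|d_j|\le j$, because only
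indices $l$ with $l(l+1)/2\le j$ contribute to $d_j$. Thus
\[
E'(t)=1+\sum_{j\ge1}2t\,d_j\,(jt-2)\,e^{-jt}.
\]
At $t=3.2$ the first four terms of the sum exceed $0.3130$, $0.0467$,
$-0.0033$ and $0$ respectively. The remaining terms total less than $10^{-4}$
in absolute value. Hence $\kappa\ge E'(3.2)>1.356$.

\begin{thebibliography}{99}

\bibitem{ST} S. Schultz and A. Treves, Stability of the replica symmetric
solution for the information conveyed by a neural network, Phys. Rev. E
{\bf 57}, 3302 (1998); arXiv:cond-mat/9709219.

\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, J. Phys. A {\bf 11}, 983
(1978).

\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane and
L. Zdeborov\'a, Optimal errors and phase transitions in high-dimensional
generalized linear models, Proc. Natl. Acad. Sci. USA {\bf 116}, 5451 (2019);
arXiv:1708.03395.

\bibitem{Tanaka} T. Tanaka, IEEE Trans. Inf. Theory {\bf 48}, 2888 (2002).

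\bibitem{ZK} L. Zdeborov\'a and F. Krzakala, Adv. Phys. {\bf 65}, 453 (2016);
arXiv:1511.02476.

\bibitem{JGMS} C. Jeon, R. Ghods, A. Maleki and C. Studer, Optimality of
large MIMO detection via approximate message passing, arXiv:1510.06095,
Table~I.

\bibitem{Dytso} A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor and
S. Shamai, On communication through a Gaussian channel with an MMSE
disturbance constraint, arXiv:1603.07628, Theorem~1.

\bibitem{RXZ} G. Reeves, J. Xu and I. Zadik, All-or-nothing phenomena: from
single-letter to high dimensions, arXiv:1912.13027.

\bibitem{LBM} C. Luneau, J. Barbier and N. Macris, Information theoretic
limits of learning a sparse rule, Adv. Neural Inf. Process. Syst. {\bf 33}
(2020).

\bibitem{GWSV} D. Guo, S. Shamai and S. Verd\'u, IEEE Trans. Inf. Theory
{\bf 51}, 1261 (2005); D. Guo, Y. Wu, S. Shamai and S. Verd\'u, {\em ibid.}
{\bf 57}, 2371 (2011).

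\bibitem{TGD} I. Tobasco, D. Goluskin and C. R. Doering, Phys. Lett. A
{\bf 382}, 382 (2018).

\end{thebibliography}

\end{document}
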